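# The Exact Regret of Linearized Latent Bandits, and Why It Can Be Negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit driven by a hidden Markov chain can be linearized by running linear Thompson sampling on the posterior over the latent state. Its performance is measured against an oracle that uses the same posterior and knows the reward parameters. We ask whether the learner must earn less than this oracle, and show that it need not. When beliefs have a regular density and the sampling variance is at least of the order of the mixing time, the unmodified algorithm has regret $(Q-\Lambda)\log T+O(1)$, with both constants explicit. Here $Q$ is the cost of estimation and sampling, and $\Lambda$ is the value of information about the latent state that leaks through the least-squares estimate. With two states and two actions, $\Lambda/Q$ can be arbitrarily large, so that regret tends to $-\infty$. The condition on the variance has the right order: well below it, regret can be nearly linear. The main tool is a concentration inequality for regression on beliefs under adaptive actions, which needs no staging or delay.

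## 1 INTRODUCTION

Nelson et al. [2022] reduce a bandit with a latent Markov state to a linear bandit. The belief $p_t$, computed from contexts, serves as the feature vector, and rewards are regressed on it. They call the resulting Thompson sampling algorithm L²TS. For a known hidden Markov model, they state an $O(\sqrt T)$ regret bound governed by the density of beliefs at which two actions tie.

The residuals of this regression are not ordinary noise. Each contains the difference between the latent state and the belief, and this difference persists over time. The reward estimate therefore carries a little information about the current state that the belief lacks. A recent reward has weight only $1/t$ in the estimate, but the cost of not knowing the parameters is also of order $1/t$ per round. This raises a question:

*Which effect is larger? Can estimating the reward parameters be better than knowing them?*

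Our contributions are as follows.

- We determine the regret of L²TS, including its leading constant (Theorem 1). The rate is $\log T$, and the leak enters at leading order.
- We show that the constant can be negative (Theorem 2). The learner then out-earns the oracle in expectation in every sufficiently late round.
- We show that, for fixed numbers of states and actions, the worst-case sampling variance needed for logarithmic regret is of the order of the mixing time (Theorems 1 and 3).

A policy designed to filter the state from rewards can of course beat a context-only oracle. The algorithm studied here does no such filtering. Its regression statistics are symmetric sums, which do not even record which reward came last.

## 2 RELATED WORK

**Latent Markov bandits.** The estimator bound of Nelson et al. [2022] treats the action sequence as fixed, although actions depend on the latent states through past rewards. Their regret bound also presumes a lower bound on the probability of playing optimally. Li and Stoltz [2026] point out the dependence problem and address it by updating LinUCB in stages. They obtain $\tilde O(T^{7/8})$ regret in a more general setting where the hidden Markov model is also learned. Zhou et al. [2021] obtain $\tilde O(T^{2/3})$ against a stronger, planning oracle. We take the model as known, as the analysis of Nelson et al. does, and leave their algorithm unchanged.

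**Logarithmic regret.** For i.i.d. contexts with a margin condition, Goldenshluger and Zeevi [2013] establish the order $\log T$ using forced sampling. Hamidi and Bayati [2020] prove $O(\log^2T)$ for Thompson sampling under similar conditions. We know of no earlier exact constant for linear Thompson sampling in this regime, even for i.i.d. data.

**Dependent noise.** Abélès et al. [2025] construct confidence sets for linear bandits with mixing noise by introducing delays. Fan and Glynn [2021] show that misspecification, including autocorrelation, makes the regret tails of tuned UCB algorithms heavier. Theorem 3 is in that spirit.

**Techniques.** Our concentration inequality combines the Poisson-equation method for adaptive algorithms [Benveniste et al., 1990] with offset processes [Liang et al., 2015]. We also use the elliptical potential [Abbasi-Yadkori et al., 2011] and the saturated-action argument of Agrawal and Goyal [2013].

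## 3 PROBLEM SETTING

### 3.1 MODEL AND ALGORITHM

There are $Z\ge2$ latent states and $K\ge2$ actions. The state starts from $z_0\sim p_0$ and has transition matrix $\Phi_{z,z'}=\mathbb P(z_t=z\mid z_{t-1}=z')$. Given $z_t$, a context $x_t\sim p(\cdot|z_t)$ and a reward vector $(r_t^{(a)})_a\in[0,1]^K$ are drawn independently of each other and of everything else. The mean of $r_t^{(a)}$ is $\mu^{(a)}_{z_t}$.

The learner knows $p_0$, $\Phi$ and the context distributions. It computes $p_t(z)=\mathbb P(z_t=z\mid x_{1:t})$, chooses $a_t$, and observes $r_t^{(a_t)}$. With ridge parameter $\lambda>0$ and sampling scale $v>0$, L²TS forms

$$B_t^{(a)}=\lambda I+\sum_{s<t:\,a_s=a}p_sp_s^\top,\qquad \hat\mu_t^{(a)}=(B_t^{(a)})^{-1}\sum_{s<t:\,a_s=a}p_sr_s^{(a)},$$

draws independent $\zeta_t^{(a)}\sim\mathcal N(0,I)$, and plays

$$a_t=\arg\max_a\ p_t^\top\big(\hat\mu_t^{(a)}+v(B_t^{(a)})^{-1/2}\zeta_t^{(a)}\big).$$

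The oracle plays $a_t^\star=a^\star(p_t)$, where $a^\star(p)=\arg\max_ap^\top\mu^{(a)}$. The *regret* and the *belief regret* are

$$\mathcal R(T)=\mathbb E\sum_{t\le T}\big(r_t^{(a_t^\star)}-r_t^{(a_t)}\big),\qquad \bar{\mathcal R}(T)=\mathbb E\sum_{t\le T}p_t^\top\big(\mu^{(a_t^\star)}-\mu^{(a_t)}\big).$$

These agree in an ordinary linear bandit, but not here.

We write $\omega_t=(z_t,p_t)$, which is a Markov chain, and $\eta_t^{(a)}=r_t^{(a)}-p_t^\top\mu^{(a)}\in[-1,1]$. The $\sigma$-field $\mathcal F_t$ contains all variables through round $t$, observed or not. The letters $C,c$ denote positive absolute constants. Constants in $O(\cdot)$ may depend on the instance, $v$ and $\lambda$, and $\tilde O(\cdot)$ also hides logarithms.

### 3.2 ASSUMPTIONS

**Assumption 1.** *$\Phi$ has positive entries. We set $\gamma:=\min_{z,z',z''}\Phi_{z,z'}/\Phi_{z,z''}\in(0,1]$.*

We refer to $1/\gamma$ as the mixing time.

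**Assumption 2.** *Under each latent state, the normalized likelihood vector $\big(p(x|z)/\sum_{z'}p(x|z')\big)_z$ has a Lipschitz density on the simplex.*

Gaussian contexts with a common covariance and affinely independent means are an example.

The prediction $\Phi p'$ stays in a compact subset of the open simplex. Bayes' rule is therefore a smooth change of variables, and $p_t$ has a jointly Lipschitz density $\kappa(p\mid p',z)$ given $p_{t-1}=p'$ and $z_t=z$. By Lemma A.1 below, $\omega_t$ has a unique stationary law. Its belief marginal has a Lipschitz density $\nu$.

**Assumption 3.** *Every action is optimal with positive $\nu$-probability. Each difference $\mu^{(ab)}:=\mu^{(a)}-\mu^{(b)}$, $a\ne b$, has at least two nonzero coordinates. For distinct $a,b,b'$, the vectors $\mu^{(ab)}$ and $\mu^{(ab')}$ are linearly independent.*

The last two conditions hold for almost all reward parameters.

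## 4 ANALYSIS

### 4.1 THE TWO CONSTANTS

Expectations in this subsection refer to the two-sided stationary environment. Define

$$G_a=\mathbb E\big[\mathbf 1(a_0^\star=a)\,p_0p_0^\top\big],\qquad \xi_t^{(a)}=\mathbf 1(a_t^\star=a)\,G_a^{-1}p_t\,\eta_t^{(a)} .$$

Each $G_a$ is positive definite by Assumptions 2 and 3. Let $\xi_t$ stack the vectors $\xi_t^{(a)}$, and let

$$\Sigma=\sum_{k\in\mathbb Z}\mathbb E[\xi_0\xi_k^\top],\qquad W\sim\mathcal N\big(0,\ \Sigma+v^2\,\mathrm{diag}(G_a^{-1})\big).$$

For any stacked vector $\theta$ we write $\theta^{(ab)}=\theta^{(a)}-\theta^{(b)}$.

Let $F_{ab}$ be the set of beliefs at which both $a$ and $b$ are optimal. Let $\sigma_{ab}$ be surface measure on $F_{ab}$, divided by the norm of the gradient of $p\mapsto p^\top\mu^{(ab)}$ within the simplex. For $Z=2$ it is a point mass. For a quantity $Y$ depending on $\mathcal F_{-1}$ and on $(z_0,p_0)$, put

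$$\mathbb E_{ab}[Y]=\mathbb E\sum_z\Phi_{z,z_{-1}}\int_{F_{ab}}Y(z,p)\,\kappa(p\mid p_{-1},z)\,\sigma_{ab}(dp).$$

This is the expectation of $Y$ given a tie at time $0$, multiplied by the density of ties. The mass $\mathbb E_{ab}[1]$ is the ratio $\rho_{a,b}/\Delta_{a,b}$ of Nelson et al. [2022]. The *estimation cost* and the *leak* are

$$Q=\frac12\sum_{a<b}\int_{F_{ab}}\mathrm{Var}\big(p^\top W^{(ab)}\big)\,\nu(p)\,\sigma_{ab}(dp),\qquad 
\Lambda=\sum_{a<b}\sum_{k\ge1}\mathbb E_{ab}\big[\mu^{(ab)}_{z_0}\;p_0^\top\xi^{(ab)}_{-k}\big].$$

The leak measures whether recent residuals tend to break a tie toward the action that is better in the true state.

### 4.2 MAIN RESULTS

**Theorem 1.** *There is an absolute constant $C_0$ such that, under Assumptions 1–3, for every $\lambda>0$ and $v^2\ge C_0(K+Z)/\gamma$,*

$$\mathbb E\big[r_n^{(a_n^\star)}-r_n^{(a_n)}\big]=\frac{Q-\Lambda}{n}+\tilde O(n^{-11/10}).$$

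*In particular, $\mathcal R(T)=(Q-\Lambda)\log T+O(1)$. The belief regret is $\bar{\mathcal R}(T)=Q\log T+O(1)$.*

For i.i.d. states, $\Lambda=0$ and the two regrets agree. With memory, the leak can dominate in either direction.

**Theorem 2.** *For every $v^2\ge5C_0$ and $M>1$, there is an instance satisfying Assumptions 1–3, with $Z=K=2$, Bernoulli rewards and $\gamma\ge0.98$, for which $\Lambda\ge MQ>0$. Hence $\mathcal R(T)\to-\infty$. Adding a suitable common state-dependent offset to both mean rewards gives an instance with $\Lambda\le-MQ<0$.*

Note that the two instances have the same beliefs, the same reward gaps and the same oracle. These data therefore do not determine even the sign of the regret.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. For every $\gamma\le1/100$, some instance with $Z=K=2$ and this value of $\gamma$ satisfies Assumptions 1–3 and has*

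$$\mathcal R(T)\ge T^{\,1-C_1\gamma v^2-o(1)}$$

*for every $\lambda>0$ and every $v$ with $C_1\gamma v^2<1/2$.*

At the scale $v=1$ used by Nelson et al., the exponent approaches $1$ as the chain slows down. An $O(\sqrt T)$ bound thus cannot hold on all instances at any fixed scale, however broad the prior.

## 5 CONCLUSION

The regret of linearization has a term with no counterpart in ordinary linear bandits. The belief regret does not see it, and it can outweigh the whole cost of learning. Our results assume a known hidden Markov model and beliefs with a density, so they do not cover finite context alphabets. We have not optimized $C_0$ or the dependence of the variance threshold on $K$ and $Z$.

## A DERIVATION OF THEOREM 1

The argument has the following steps.

- Appendix A.1 collects standard mixing facts.
- Appendix A.2 bounds sums of residuals under any policy, in terms of how fast the policy changes.
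- Appendix A.3 shows that Thompson sampling changes slowly, which gives confidence ellipsoids.
- Appendix A.4 shows that the oracle's action is nearly always played, and linearizes the estimator.
- Appendix A.5 computes the effect of moving the decision boundaries.
- Appendix A.6 separates the estimate into an old part, which yields $Q$, and a recent part, which yields $\Lambda$.

### A.1 MIXING OF THE STATE AND THE BELIEF

**Lemma A.1.** *(i) Two filters with arbitrary priors that process the same $k$ contexts differ by at most $(1-\gamma)^k$ in total variation.*

*(ii) The chain $\omega_t$ converges geometrically in total variation, uniformly in its starting point, to a law under which $z\sim p$ given $p$.*

*(iii) Fix a bounded function of $(\omega_t,r_t)$. From any start, with probability $1-O(n^{-3})$, all its partial sums up to time $n$ are within $\tilde O(\sqrt n)$ of their stationary expectations.*

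*Proof.* Given $x_{1:k}$, the states form a Markov chain whose $j$th kernel is proportional to $\Phi_{z,z'}\beta_j(z)$, where $\beta_j(z)=p(x_{j:k}\mid z_j=z)$. The prior affects only its initial law. Put $m_z=\max_{z'}\Phi_{z,z'}$. Since $\gamma m_z\le\Phi_{z,z'}\le m_z$, the kernel is at least $\gamma\,m_z\beta_j(z)/\sum_ym_y\beta_j(y)$. Each step thus contracts total variation by $1-\gamma$, proving (i).

For (ii), couple two copies so that their states meet by time $\lfloor k/2\rfloor$, which fails with probability at most $(1-\gamma)^{\lfloor k/2\rfloor}$. Afterwards give them the same states and contexts. By (i), their beliefs at time $k-1$ are exponentially close. Since $\kappa$ is Lipschitz, the copies can be made equal at time $k$ with exponentially small failure probability. The property $z_t\sim p_t$ given $p_t$ passes to the limit.

By (ii), the Poisson equation for a bounded function has a bounded solution. Its centered partial sums are therefore a martingale with bounded increments plus a bounded term. Azuma's inequality gives (iii). ∎

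### A.2 A CONCENTRATION INEQUALITY FOR ADAPTIVE ACTIONS

Consider a policy that draws $a_t\sim q_t(\cdot|p_t)$ with fresh randomness, where the kernel $q_t$ is $\mathcal F_{t-1}$-measurable. Let $h_t$ be $\mathcal F_t$-measurable with

$$h_t^2\ \ge\ \sup_p\sum_a\Big(\sqrt{q_{t+1}(a|p)}-\sqrt{q_t(a|p)}\Big)^2 .$$

**Lemma A.2.** *Fix an action $b$ and a measurable function $f(p,a)\in[-1,1]$. Write $f_t=f(p_t,a_t)$ and $\eta_t=\eta_t^{(b)}$. Under Assumption 1, with probability at least $1-\delta$, for all $n$,*

$$\sum_{t\le n}\big(f_t\eta_t-f_t^2\big)\le\frac{16}{\gamma}\log\frac2\delta+\frac{13}{\gamma^2}\sum_{t\le n}h_t^2 .$$

*Proof.* For a fixed kernel $q$, let $\mathbb E_{\omega,q}$ refer to the process started at $\omega$ that always uses $q$. Define

$$V_q(\omega)=\sum_{k\ge1}\mathbb E_{\omega,q}[f_k\eta_k],\qquad U_q(\omega)=\sum_{k\ge1}(1-\gamma)^{k-1}\mathbb E_{\omega,q}[f_k^2],\qquad \Psi_q=V_q-\tfrac12U_q .$$

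*Size of $\Psi$.* Given the contexts, $a_k$ is independent of $\eta_k$. The conditional mean of $\eta_k$ does not depend on $q$, and by Lemma A.1(i) it has modulus at most $(1-\gamma)^k$. The weights $(1-\gamma)^{k-1}$ sum to $1/\gamma$, so Cauchy–Schwarz gives

$$U_q\le1/\gamma,\qquad |V_q|\le\sqrt{U_q/\gamma},\qquad|\Psi_q|\le\tfrac32\sqrt{U_q/\gamma}.\tag{A.1}$$

*Changing the kernel.* Suppose $q'$ is within distance $h$ of $q$ in the sense above. At every belief,

$$\sum_a|q'-q|\,|f|\le\sum_a|\sqrt{q'}-\sqrt q|\,\big(2\sqrt q\,|f|+|\sqrt{q'}-\sqrt q|\big)\le2h\Big(\sum_aqf^2\Big)^{1/2}+h^2 .$$

Both $|V_{q'}-V_q|$ and $|U_{q'}-U_q|$ are therefore at most $2h\sqrt{U_q/\gamma}+h^2/\gamma$. Using $3h\sqrt{U/\gamma}\le\gamma U/4+9h^2/\gamma^2$, we get

$$\Psi_{q'}\le\Psi_q+\tfrac14\gamma U_q+11h^2/\gamma^2.\tag{A.2}$$

*One step.* Put $Y_t=f_t\eta_t-f_t^2$, $U=U_{q_t}(\omega_t)$ and $\Psi=\Psi_{q_t}(\omega_t)$. Splitting off the first term of each series gives

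$$\Psi_{q_t}(\omega_{t-1})=\mathbb E\big[Y_t+\Psi+\tfrac12f_t^2+\tfrac12\gamma U\,\big|\,\mathcal F_{t-1}\big].\tag{A.3}$$

Let $\tau=\gamma/16$ and $X=\Psi+\gamma U/4$. Then $|Y_t|\le2|f_t|$, $|X|\le2\sqrt{U/\gamma}$, and $\tau|X|\le1/8$. For $|x|\le1/8$ we have $e^x\le1+x+x^2$ and $|e^x-1|\le2|x|$. Hence

$$\begin{aligned}e^{\tau Y_t}(1+\tau X)&\le1+\tau(Y_t+X)+4\tau^2f_t^2+8\tau^2|f_t|\sqrt{U/\gamma}\\&\le1+\tau\big(Y_t+\Psi+\tfrac12f_t^2+\tfrac12\gamma U\big).\end{aligned}\tag{A.4}$$

The second line uses $8\tau|f_t|\sqrt{U/\gamma}\le\frac14(f_t^2+\gamma U)$ and $4\tau\le\frac14$. Also, (A.2) and $1+\tau X\ge7/8$ give

$$1+\tau\Psi_{q_{t+1}}(\omega_t)\le(1+\tau X)\exp(13\tau h_t^2/\gamma^2).$$

Together with (A.3) and (A.4), this shows that

$$\exp\Big(\tau\sum_{t\le n}\big(Y_t-13h_t^2/\gamma^2\big)\Big)\,\big(1+\tau\Psi_{q_{n+1}}(\omega_n)\big)$$

is a positive supermartingale. Its last factor lies in $[7/8,9/8]$ by (A.1). Ville's maximal inequality completes the proof. ∎

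### A.3 CONFIDENCE ELLIPSOIDS

From now on the policy is L²TS. Let $h_t$ be the $L^2$ distance between the square roots of its Gaussian sampling densities in rounds $t$ and $t+1$. This choice is valid in Lemma A.2 by data processing. Put

$$e_t=\hat\mu_t-\mu,\qquad D_n=\max_{t\le n+1,\,a}\|e_t^{(a)}\|_{B_t^{(a)}},\qquad H_n=\sum_{t\le n}h_t^2 .$$

**Lemma A.3.** *For every $v>0$, with probability $1-O(n^{-3})$ we have $H_n=O(\log n)$. If $v^2\ge C_0(K+Z)/\gamma$ and $n$ is large, then on the same event $D_n^2\le\frac18v^2\log n$.*

*Proof.* We bound each of $D_n$ and $H_n$ in terms of the other.

Let $S_t^{(a)}=\sum_{s<t}\mathbf 1(a_s=a)p_s\eta_s^{(a)}$. Dropping indices, $e=B^{-1}(S-\lambda\mu)$, so $\|e\|_B^2\le2\|S\|_{B^{-1}}^2+2\lambda Z$. With $f_s=\mathbf 1(a_s=a)u^\top p_s$,

$$\tfrac14\|S\|^2_{B^{-1}}=\max_u\,(u^\top S-u^\top Bu)\le\max_{\|u\|\le n/\lambda}\sum_{s<t}\big(f_s\eta_s^{(a)}-f_s^2\big).$$

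Restricting $u$ to an $n^{-3}$-net, which has $O(n^{4Z})$ points, changes the maximum by $O(1)$. Terms with $|f_s|>1$ are negative, so for each point of the net we may set $f$ to zero where $|f|>1$. Lemma A.2 and a union bound give, with probability $1-O(n^{-3})$,

$$D_n^2\le C\big(Z\gamma^{-1}\log n+\gamma^{-2}H_n\big)+O(1).\tag{A.5}$$

Next let $w_t^2=p_t^\top(B_t^{(a_t)})^{-1}p_t\le1/\lambda$. Over any set of $j$ rounds,

$$\sum\log(1+w_t^2)\le KZ\log(1+j/\lambda).\tag{A.6}$$

Indeed, deleting the other rounds from the design only increases each $w_t$, and the sum then telescopes into log-determinants. So the $j$th largest $w_t^2$ is $O(\log(1+j)/j)$, and $\sum_tw_t^3=O(1)$ deterministically.

The prediction error $d_t=r_t^{(a_t)}-p_t^\top\hat\mu_t^{(a_t)}$ satisfies $|d_t|\le1+w_tD_n$. The KL divergence between consecutive sampling distributions equals

$$\frac12\Big(w_t^2-\log(1+w_t^2)+\frac{w_t^2d_t^2}{v^2(1+w_t^2)}\Big)\le\frac{\log(1+w_t^2)}{v^2}+w_t^4\Big(\frac14+\frac{D_n^2}{v^2}\Big).$$

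Now $h_t^2\le\min(2,\mathrm{KL})$ and $\min(2,x)\le2x^{3/4}$. Applying the latter to the last term and summing,

$$H_n\le KZv^{-2}\log(1+n/\lambda)+O(1+D_n^{3/2}).\tag{A.7}$$

Substituting (A.7) into (A.5) first gives $D_n^2=O(\log n)$, and hence $H_n=O(\log n)$. It then gives

$$D_n^2\le C\Big(\frac Z\gamma+\frac{KZ}{\gamma^2v^2}\Big)\log n+o(\log n).$$

When $v^2\ge C_0(K+Z)/\gamma$, the bracket is at most $v^2(C_0^{-1}+C_0^{-2})$. Take $C_0$ large. ∎

Note that one more factor of $\log n$ in $D_n^2$, which blocks of logarithmic length would introduce, would defeat the next step for every fixed $v$.

### A.4 LINEARIZATION OF THE ESTIMATOR

**Lemma A.4.** *Under the conditions of Theorem 1, with probability $1-O(n^{-3})$, for all $t\in[n/2,n]$,*

$$B_t^{(a)}=tG_a+\tilde O(n^{0.8}),\qquad e_t=\frac1t\sum_{s<t}\xi_s+\tilde O(n^{-0.6}),\qquad e_t=\tilde O(n^{-1/2}).$$

*Proof.* Take $n$ large and condition on $\mathcal F_{t-1}$ and $p_t$, for some $t\le n$. Suppose that $\|e_t^{(a)}\|^2_{B_t^{(a)}}\le\frac18v^2\log n$ for all $a$. Write

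$$w(a)=\|p_t\|_{(B_t^{(a)})^{-1}},\qquad \Delta_t(a)=p_t^\top\big(\mu^{(a_t^\star)}-\mu^{(a)}\big),\qquad \ell=5v\sqrt{\log n}.$$

With probability $1-O(n^{-8})$, every sampled value is within $\ell w(a)$ of $p_t^\top\mu^{(a)}$. The sampled value of $a_t^\star$ exceeds its true value with probability at least $\mathbb P\big(\mathcal N(0,1)>\sqrt{(\log n)/8}\big)\ge2n^{-0.1}$.

Call $a$ unsaturated if $\Delta_t(a)\le\ell w(a)$, and let $\bar a$ be the unsaturated action of least width. When both events occur, $a_t$ is unsaturated, so $\mathbb E\,w(a_t)\ge n^{-0.1}w(\bar a)$. On the first event, $\Delta_t(a_t)\le2\ell w(\bar a)+\ell w(a_t)$. Thus, conditionally,

$$\mathbb E\,\Delta_t(a_t)\le3\ell n^{0.1}\,\mathbb E\,w_t+O(n^{-8}).$$

By (A.6), $\sum_{t\le n}w_t=\tilde O(\sqrt n)$. Lemma A.3 and Azuma's inequality, applied to both sides, give $\sum_{t\le n}\Delta_t(a_t)=\tilde O(n^{0.6})$ with probability $1-O(n^{-3})$.

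Since $\kappa$ is bounded, for $a\ne b$,

$$\mathbb P\big(|p_t^\top\mu^{(ab)}|\le u\mid\mathcal F_{t-1}\big)=O(u).\tag{A.8}$$

Taking $u=n^{-0.2}$ and applying Azuma's inequality again, only $\tilde O(n^{0.8})$ rounds have $a_t\ne a_t^\star$. Lemma A.1(iii) now gives the expansion of $B_t^{(a)}$.

Finally, apply Lemma A.2 with $f(p,a)=\pm n^{-0.4}\big(\mathbf 1(a=b)-\mathbf 1(a^\star(p)=b)\big)p(z)$, for each $b$ and $z$. Here $\sum f_t^2=\tilde O(1)$ and $H_n=O(\log n)$, so

$$S_t^{(b)}=G_b\sum_{s<t}\xi_s^{(b)}+\tilde O(n^{0.4}).$$

The $\xi_s$ have mean zero, so their sum is $\tilde O(\sqrt n)$ by Lemma A.1(iii). Substituting into $e=B^{-1}(S-\lambda\mu)$ proves the remaining claims. ∎

### A.5 MOVING THE DECISION BOUNDARIES

Let $a_\theta(p)=\arg\max_ap^\top(\mu^{(a)}+\theta^{(a)})$. Given Lipschitz functions $\varphi_a$ on the simplex, put $I(\theta)=\int\varphi_{a_\theta(p)}(p)\,dp$.

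**Lemma A.5.** *For $\theta,\theta'$ near zero, uniformly over $\varphi_a$ of bounded Lipschitz norm,*

$$I(\theta')-I(\theta)=\sum_{a<b}\int_{F_{ab}}(\varphi_a-\varphi_b)\,p^\top(\theta'-\theta)^{(ab)}\,d\sigma_{ab}+O\big(\|\theta'-\theta\|(\|\theta\|+\|\theta'\|)\big).\tag{A.9}$$

*If $\varphi_a(p)=\nu(p)\,p^\top\mu^{(a)}$, then $I(0)-I(\theta)=\mathcal Q(\theta)+O(\|\theta\|^3)$, where*

$$\mathcal Q(\theta)=\frac12\sum_{a<b}\int_{F_{ab}}\big(p^\top\theta^{(ab)}\big)^2\nu\,d\sigma_{ab}.$$

*Proof.* Let $F_{ab}^\theta$ and $\sigma_{ab}^\theta$ be the faces and measures for the parameters $\mu+\theta$. If $\mu^{(ab)}$ is a constant vector, the face is empty for small $\theta$ and can be ignored. For small $\theta$, Assumption 3 makes each decision region a polytope whose bounding hyperplanes are distinct. Differentiating the integrals over these polytopes in a direction $u$ gives

$$\partial_uI(\theta)=\sum_{a<b}\int_{F_{ab}^\theta}(\varphi_a-\varphi_b)\,p^\top u^{(ab)}\,d\sigma_{ab}^\theta.\tag{A.10}$$

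Write the perturbed tie hyperplane as a graph over the unperturbed one. Points and Jacobians change by $O(\|\theta\|)$. The face is cut out by $p(z)\ge0$ and $p^\top(\mu+\theta)^{(ab')}\ge0$ for $b'\ne a,b$. By Assumption 3, at $\theta=0$ none of these affine functions vanishes identically on the hyperplane. So the domain changes by a set of measure $O(\|\theta\|)$. The integral of a Lipschitz function over $F_{ab}^\theta$ therefore differs from its integral over $F_{ab}$ by $O(\|\theta\|)$ times its Lipschitz norm. Integrating (A.10) from $\theta$ to $\theta'$ gives (A.9).

For the second claim, on $F_{ab}^{s\theta}$ we have $\varphi_a-\varphi_b=-s\,\nu(p)\,p^\top\theta^{(ab)}$. Hence $\frac d{ds}I(s\theta)=-2s\mathcal Q(\theta)+O(\|\theta\|^3)$. Integrate over $s\in[0,1]$. ∎

### A.6 FINAL EXPANSION OF THE REGRET

*Proof of Theorem 1.* For $\omega=(z',p')$, define

$$J(\theta,\omega)=\sum_z\Phi_{z,z'}\int\kappa(p\mid p',z)\big(\mu_z^{(a^\star(p))}-\mu_z^{(a_\theta(p))}\big)dp,$$

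$$\mathcal D_\omega[u]=\sum_{a<b}\sum_z\Phi_{z,z'}\int_{F_{ab}}\kappa(p\mid p',z)\,\mu_z^{(ab)}\,p^\top u^{(ab)}\,d\sigma_{ab}.$$

Let $m=\lceil\log^2n\rceil$. With $B_t$ block diagonal, set

$$\theta=e_n+vB_n^{-1/2}\zeta_n,\qquad\theta^\circ=e_{n-m}+vB_{n-m}^{-1/2}\zeta_n .$$

The expected regret of round $n$ is $\mathbb EJ(\theta,\omega_{n-1})$. Work on the event that Lemma A.4 holds and $\|\zeta_t\|\le\log n$ for all $t\le n$. Since $|J|\le1$, the complement contributes $O(n^{-3})$.

*The recent part.* Round $t$ changes block $a_t$ of the estimate by $(B_{t+1}^{(a_t)})^{-1}p_t\big(\eta_t^{(a_t)}-p_t^\top e_t^{(a_t)}\big)$. For $n-m\le t<n$ this is $O(1/n)$. If $a_t=a_t^\star$, then $e_{t+1}-e_t=\xi_t/n+\tilde O(n^{-1.2})$. By (A.8), $\mathbb P(a_t\ne a_t^\star)=\tilde O(n^{-1/2})$. Also $B_n^{-1/2}-B_{n-m}^{-1/2}=\tilde O(n^{-3/2})$.

Hence $\theta-\theta^\circ=\tilde O(1/n)$, and it differs from $n^{-1}\sum_{k=1}^m\xi_{n-k}$ by $\tilde O(n^{-1.2})$ in mean on our event. Both $\theta$ and $\theta^\circ$ are $\tilde O(n^{-1/2})$, so (A.9) gives

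$$\mathbb EJ(\theta,\omega_{n-1})=\mathbb EJ(\theta^\circ,\omega_{n-1})-\frac1n\sum_{k=1}^m\mathbb E\,\mathcal D_{\omega_{n-1}}[\xi_{n-k}]+\tilde O(n^{-1.2}).\tag{A.11}$$

The sum involves only the environment. By Lemma A.1(ii), it may be evaluated under the stationary law with exponentially small error. Its $k$th term is then the $k$th term of $\Lambda$. These terms decay geometrically, by Lemma A.1(ii) and $\mathbb E\xi_0=0$. So the sum is $\Lambda+O(1/n)$.

*The old part.* The vector $\theta^\circ$ is determined by $\mathcal F_{n-m-1}$ and $\zeta_n$. By Lemma A.1(ii), we may replace $\omega_{n-1}$ by an independent stationary copy, with error $O(n^{-3})$. In stationarity $z\sim p$ given $p$, so the second part of Lemma A.5 applies. The averaged value of $J$ is $\mathcal Q(\theta^\circ)+\tilde O(n^{-3/2})$. By Lemma A.4, $\theta^\circ=\theta^\dagger+\tilde O(n^{-0.6})$, where

$$\theta^\dagger=\frac1n\sum_{t<n-m}\xi_t+\frac v{\sqrt n}\,\mathrm{diag}(G_a^{-1/2})\,\zeta_n .$$

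The two summands are independent, and Lemma A.1(ii) gives $\mathbb E[\theta^\dagger\theta^{\dagger\top}]=\mathrm{Cov}(W)/n+\tilde O(n^{-2})$. The exceptional event contributes $O(n^{-3/2})$ to $\mathbb E\mathcal Q(\theta^\dagger)$, by Cauchy–Schwarz. Since $\mathbb E\mathcal Q(W)=Q$,

$$\mathbb EJ(\theta^\circ,\omega_{n-1})=Q/n+\tilde O(n^{-1.1}).$$

With (A.11), this proves the per-round formula, whose errors are summable.

For the belief regret, replace $\mu_z^{(a)}$ by $p^\top\mu^{(a)}$ in $J$ and $\mathcal D$. The old part is unchanged, and $\mathcal D=0$ because $p^\top\mu^{(ab)}$ vanishes on $F_{ab}$. ∎

## B DERIVATION OF THEOREM 2

We arrange that a tie can occur only immediately after an observation of very high leverage. Appendix B.1 gives the construction, and Appendix B.2 compares the two constants.

### B.1 THE INSTANCE

Choose a large absolute integer $N\ge100$, and then a large integer $j$. Put

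$$\varrho=1/N,\qquad L=10N^j,\qquad\alpha=L^{-3}.$$

The state $s_t\in\{\pm1\}$ has $\mathbb E[s_t|s_{t-1}]=\varrho s_{t-1}$ and a uniform start. So $\gamma=(1-\varrho)/(1+\varrho)\ge0.98$, and $1-\gamma\le2\varrho$.

Let $g$ be a mixture of four triangular densities of half-width $1/4$, centered at $1$, $-1$, $L$ and $-\varrho L$. The last two have weight $L^{-2}$ each. The first two have weights within $C/L$ of $1/2$, chosen so that $g$ has mean zero. The context density in state $s$ is $g(x)(1+\alpha sx)$.

Action $a$ has mean $\frac12+d_as$, with $(d_1,d_2)=(-\frac18,-\frac14)$. Write $\mathbb E[s_t\mid x_{\le t}]=\alpha y_t$. Action 1 is optimal when $y_t>0$, and action 2 when $y_t<0$. Bayes' rule reads

$$y_t=\frac{\varrho y_{t-1}+x_t}{1+\alpha^2\varrho y_{t-1}x_t}.$$

Therefore $|y_t|\le2L$ and $|y_t-\varrho y_{t-1}-x_t|\le L^{-3}$. Below we work in stationarity.

**Lemma B.1.** *If $y_0=0$, then $y_{-1}\ge L/2$. Moreover, $\rho:=\mathbb E_{12}[1]>0$.*

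*Proof.* A tie means $x_0=-\varrho y_{-1}$. Since $|y_{-1}|\le2L$, the context $x_0$ is not in the component centered at $L$.

Suppose it is in a component centered at $\pm1$. Up to an error $2L^{-3}$ we have $y_0=\sum_{k\ge0}\varrho^kx_{-k}$. Split each context into its center and its deviation.

- The deviations contribute at most $0.253$ in absolute value.
- The centers $\pm1$ with $k\ge1$ contribute at most $0.011$.
- Every other center contributes $10N^{j-k}$ or $-10N^{j-k-1}$. Terms with nonnegative exponent are multiples of $10$. The rest sum to at most $10/(N-1)\le0.102$ in absolute value.

So $y_0$ is within $0.4$ of $\pm1+10\mathbb Z$, and cannot vanish.

Only the component centered at $-\varrho L$ remains, and it gives $|y_{-1}-L|\le N/4$. Conversely, $|y_{-1}-L|<N/4$ has positive probability, and the context density is then positive at $-\varrho y_{-1}$. ∎

### B.2 COMPARISON OF THE TWO CONSTANTS

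*Proof of Theorem 2.* Let $P_a$ be the probability that $a$ is optimal. Let $m_a$ and $V_a$ be the mean and variance of $y_0$ on that event.

We have $\mathbb Ex_0^2\le C$, so $\mathbb Ey_0^2\le C$ and $\mathbb E(y_0-x_0)^2\le C\varrho^2$. The density of $y_0$ is at most $5$. For large $N$ it follows that

$$P_a\ge\tfrac13,\qquad c\le V_a\le C,\qquad|m_a|\le C,\qquad m_1\ge c .$$

In particular, Assumptions 1–3 hold. Since $5C_0\ge4C_0/\gamma$, Theorem 1 applies.

The belief $p(y)$ is an invertible linear image of $(1,y)$, so

$$\chi_a(y):=p(0)^\top G_a^{-1}p(y)=\frac1{P_a}\Big(1-\frac{m_a(y-m_a)}{V_a}\Big).$$

Thus $\chi_a(0)\le C$ and $|\chi_a(y)|\le CL$ for $|y|\le2L$. For large $j$ we also have $\chi_1(y)\le-cL$ when $y\ge L/2$.

*Upper bound on $Q$.* We have $p(0)^\top\xi_t^{(a)}=\mathbf 1(a_t^\star=a)\chi_a(y_t)\eta_t^{(a)}$, and $\mathbb E[\mathbf 1(a_0^\star=a)\chi_a(y_0)^2]=\chi_a(0)$. By Lemma A.1(i) and Cauchy–Schwarz, the lag-$k$ covariance of this sequence has modulus at most $(1-\gamma)^k\chi_a(0)$. Hence $\mathrm{Var}(p(0)^\top W^{(a)})\le C(1+v^2)$, and

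$$0<Q\le C(1+v^2)\rho.\tag{B.1}$$

*Lower bound on $\Lambda$.* Under $\mathbb E_{12}$, the law of the states given the contexts is the usual posterior. Indeed, $\kappa$ is the context density times a Jacobian that does not depend on the state.

Fix contexts with $y_0=0$, and put $c_k=\mathbb E[s_0s_{-k}\mid x_{\le0}]$. Since $s_0$ has conditional mean zero, Lemma A.1(i) gives $|c_k|\le2(2\varrho)^k$. Directly from Bayes' rule,

$$c_1=\frac{\varrho+\alpha^2y_{-1}x_0}{1+\varrho\alpha^2y_{-1}x_0}\ge\frac\varrho2 .$$

The gap is $\mu^{(12)}_{s_0}=s_0/8$, and $\mathbb E[s_0\eta^{(a)}_{-k}\mid x_{\le0}]=d_ac_k$. The conditional integrand of $\Lambda$ is therefore

$$\frac18\sum_{k\ge1}c_k\Big(d_1\chi_1(y_{-k})\mathbf 1(y_{-k}>0)-d_2\chi_2(y_{-k})\mathbf 1(y_{-k}<0)\Big).$$

By Lemma B.1 and $d_1<0$, the term $k=1$ is at least $c\varrho L$. The other terms total at most $C\varrho^2L$ in modulus. For $N$ large, $\Lambda\ge c\varrho L\rho$. Comparing with (B.1) and taking $j$ large gives $\Lambda\ge MQ$.

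Adding $3s/8$ to both means gives $(d_1,d_2)=(\frac14,\frac18)$. The bound (B.1) still holds, and the dominant term changes sign. So $\Lambda\le-MQ$ for large $j$. ∎

## C DERIVATION OF THEOREM 3

A long initial stay in a poor state makes both actions look bad with high confidence. One action then recovers, and the other is no longer sampled. The stay costs order $\gamma$ per round in log-probability, while the log of the starvation time grows by order $1/v^2$ per round.

### C.1 THE INSTANCE

Let $s_t\in\{\pm1\}$ start uniformly and flip with probability $\epsilon=\gamma/(1+\gamma)$. Rewards are Bernoulli, with means $(1+s)/2$ for action 1 and $(1+(1-2\epsilon)s)/2$ for action 2.

The context density is $g(x)(1+sx)$, where $g$ mixes two triangular densities:

- a *signal* component on $[0.4,0.6]$, with weight $\epsilon/10$;
- a *quiet* component on $[-\frac32u,-\frac12u]\subset[-\epsilon/10,0)$, with $u$ chosen so that $g$ has mean zero.

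Write $b_t=\mathbb E[s_t\mid x_{1:t}]$ and $\varrho=1-2\epsilon$, so that $b_t=(\varrho b_{t-1}+x_t)/(1+\varrho b_{t-1}x_t)$. By induction, $b_t\ge-0.1$. Hence $p_t^\top\mu^{(2)}\ge0.45$ in every round. The gap in favor of action 1 is $\epsilon b_t$.

A signal gives $b_t\ge0.3$, and a quiet round gives $b_t-\varrho b_{t-1}\in[-\epsilon/9,0]$. Given the past, a signal has probability between $0.04\epsilon$ and $0.16\epsilon$. So each of the following events has stationary probability at least $c$:

- no signal in the last $\lceil2/\epsilon\rceil$ rounds, which forces $b_t\le0.02$;
- a signal in the last $\lfloor1/(10\epsilon)\rfloor$ rounds, which forces $b_t\ge0.18$.

Consequently the stationary matrix $G:=\mathbb E[p_0p_0^\top]$ satisfies $G\succeq cI$, with $c$ independent of $\epsilon$. A long enough quiet stretch makes $b_t<0$, so Assumptions 1–3 hold.

### C.2 PROBABILITY OF STARVATION

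*Proof of Theorem 3.* Let $n=\lceil C_2v^2\log T\rceil$, for a large absolute constant $C_2$. Consider a *modified run*, with the same environment and Gaussian draws, in which the first $n$ observed rewards are replaced by zeros. This run is a function of $\mathcal Y$, the collection of all contexts, all Gaussian draws, and the states and rewards after round $n$.

*The modified run.* In the first $n$ rounds both estimates are zero, so the actions are fair coins independent of the environment. Hence $B_{n+1}^{(a)}=\frac n2(G+o(1))$ in probability.

Suppose action 2 is played in rounds $n+1,\dots,n+i$. By Lemma A.1(iii) and a union bound over $i$, with probability tending to one,

$$\hat\mu^{(2)}_{n+i+1}=\frac{i}{i+n/2}\big(\mu^{(2)}+o(1)\big)\qquad\text{uniformly over }i\ge\sqrt n .$$

With probability tending to one we also have $\sum_{t\le n}|x_t|\le\epsilon n$ and $\sum_{n<t\le T}\max(b_t,0)\ge cT$. Condition on an environment and first $n$ Gaussian draws for which all these statements hold.

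While action 2 is being played, the difference of the two sampled values has variance between $cv^2/n$ and $Cv^2/n$. For $i<\sqrt n$ its mean is $O(n^{-1/2})$, so action 2 wins the next round with probability bounded below. For $i\ge\sqrt n$ its mean is at least $0.4\,i/(i+n)$ in favor of action 2. Action 2 then loses with probability at most

$$\tfrac12\exp\Big(-\frac{cn}{v^2}\Big(\frac i{i+n}\Big)^2\Big).$$

These bounds sum to $O(\sqrt n)$ over $i\le n$. For $C_2$ large they sum to at most $1$ over $n<i\le T$. So with probability $e^{-O(\sqrt n)}=T^{-o(1)}$, the modified run plays only action 2 after round $n$. Its belief gaps then total at least $c\epsilon T$.

*The true run.* Let $E$ be the event that both rewards vanish in each of the first $n$ rounds. On $E$ the two runs coincide. Keeping only the path $s_1=\dots=s_n=-1$ in Bayes' formula gives

$$\mathbb P(E\mid\mathcal Y)=\mathbb P(E\mid x_{1:n},s_{n+1})\ge\frac\epsilon2(1-\epsilon)^{2n}\prod_{t\le n}\frac{1-|x_t|}{1+|x_t|}.$$

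This is at least $\frac\epsilon2e^{-6\epsilon n}$ when $\sum_{t\le n}|x_t|\le\epsilon n$. Belief gaps are nonnegative and $\epsilon\le\gamma$, so

$$\bar{\mathcal R}(T)\ge T^{\,1-6C_2\gamma v^2-o(1)}.$$

Finally, apply Lemma A.2 with $f(p,a)=\pm T^{-1/2}\big(\mathbf 1(a=b)-\mathbf 1(a^\star(p)=b)\big)$ for $b=1,2$. The bound $H_T=O(\log T)$ of Lemma A.3 holds for every $v$, so $|\mathcal R(T)-\bar{\mathcal R}(T)|=\tilde O(\sqrt T)$. The theorem follows with $C_1=6C_2$. ∎
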